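\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{An Inverse Theorem for the Large Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a subset of $\{1,\dots,N\}$ which misses a proportion $\alpha$ of the congruence classes modulo every prime is covered by at most $\log_2(1/\alpha)$ quadratics, apart from $O(\sqrt N\exp(-(\log N)^c))$ elements. This proves the inverse large sieve conjecture of Green and Harper for infinite sets. It also removes the power of $\log N$ from the Large Sieve bound, leaving the optimal $O(\log(1/\alpha)\sqrt N)$.

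If $p^\theta$ classes are removed modulo each prime $p$, with $0<\theta<1$, we show that the Large Sieve bound can always be improved by a factor of $\exp((\log N)^c)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a subset of $\{1,\dots,N\}$. Suppose we are told how many congruence classes $X$ misses modulo each prime, but nothing about which classes they are. We will be interested in the case where the number of missing classes grows like a power of the prime.

\begin{defn} Fix $0<\alpha\le\frac12$ and $0<\theta\le1$. A set $X\subseteq\{1,\dots,N\}$ is \emph{$(\alpha,\theta)$-sifted} if it misses at least $\alpha p^\theta$ classes modulo every prime $p$ with $\log N\le p\le\sqrt N$.
\end{defn}

\begin{prob} How large can an $(\alpha,\theta)$-sifted set be, and what do the largest ones look like?
\end{prob}

The standard answer comes from Montgomery's Large Sieve \cite{montgomery}. If the small primes are sifted as well, it gives
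\[
|X|\ll N^{1-\theta/2}(\log N)^{1-\alpha}\quad(\theta<1),\qquad |X|\ll \sqrt N(\log N)^{\frac{1-2\alpha}{1-\alpha}}\quad(\theta=1).
\]
(Removing a proportion greater than one half puts us in the range of Gallagher's Larger Sieve \cite{gallagher}.) For $\theta=1$ the exponent $\frac12$ cannot be lowered, because of the squares and their relatives.

\begin{defn} A \emph{quadratic set} is a set of the form
\[
\cS(a,b,c)=\{n\in\ZZ\text{ s.t. }bn-a=cv^2\text{ for some }v\in\ZZ\},
\]
where $a,b,c$ are integers, $b\ge1$, $\gcd(a,b)=1$, and $c$ is squarefree.
\end{defn}

The \emph{inverse large sieve problem} (see \cite{hv,walsh,gh}) asks whether quadratic sets are the only obstruction. Our main result says that they are.

\begin{thm}\label{t-inverse} Let $X\subseteq\{1,\dots,N\}$ be $(\alpha,1)$-sifted, with $N$ large in terms of $\alpha$. Then there are at most $\log_2(1/\alpha)$ quadratic sets, each with $b|c|\le N^{1/100}$ and $|a|\le N^2$, whose union contains all but at most
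\[
2\sqrt N\exp\big(-(\log N)^{1/2000}\big)
\]
elements of $X$. In particular, $|X|\le4\log_2(1/\alpha)\sqrt N$.
\end{thm}

The last bound is optimal up to the constant $4$. By the Weil bound, a union of $r$ fixed translates of the squares is $(\alpha,1)$-sifted for any $\alpha<2^{-r}$ and large $N$, and it has $(r+o(1))\sqrt N$ elements up to $N$. The theorem also settles Conjecture 1.7 of Green and Harper \cite{gh}.

\begin{cor}\label{c-gh} Let $\cA$ be a set of positive integers which occupies at most $(p+1)/2$ classes modulo every sufficiently large prime $p$. Then one of the following holds.
\begin{itemize}
\item[(i)] There is a quadratic $f\in\QQ[x]$ such that $\cA\setminus f(\QQ)$ is finite.
\item[(ii)] For each $k$ there are arbitrarily large $N$ with $|\cA\cap[1,N]|<\sqrt N/(\log N)^k$.
\end{itemize}
\end{cor}

For $\theta<1$ there is no quadratic obstruction, and we improve on the Large Sieve for every set.

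\begin{thm}\label{t-power} If $\theta<1$ and $X\subseteq\{1,\dots,N\}$ is $(\alpha,\theta)$-sifted, with $N$ large in terms of $\alpha,\theta$, then
\[
|X|\le N^{1-\theta/2}\exp\big(-(\log N)^{\theta/2000}\big).
\]
\end{thm}

Green and Harper \cite{gh} improved the Large Sieve when the occupied classes have additive structure. For general sets of size $\gg\sqrt N$ occupying $p/2+O(1)$ classes, Hanson \cite{hanson} found $\gg\log N$ elements in the image of one quadratic, and Croot, Mao, Pohoata and Yip \cite{cmpy} raised this to $\exp(c\sqrt{\log N}/\log\log N)$. A recent discussion of the problem can be found in \cite{es}. We do not obtain the power saving predicted by \cite[Conjecture 1.5]{gh}.

Our starting point is Brady's description \cite{brady} of the Large Sieve as a tensor product of inequalities at single primes, together with one global positive semidefinite matrix. The global step forgets the tensor structure, and this is where we gain. We apply Cauchy--Schwarz about $\log\log N$ times, so the proof is not itself a certificate in Brady's framework.

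The closest earlier work in method is OpenAI's preprint on Ostmann's problem \cite{openai}, which concerns two sets whose sum is essentially the set of primes. Two central ideas below are taken from that argument, as we recall it. The first is to eliminate large primes repeatedly by Cauchy--Schwarz and reciprocity, and then to average over permutations of many ``bulk'' primes, which are told apart by ``spectator'' primes. The second is to pass from translated Legendre symbols to a rational center using an amplifier, Weyl's inequality and the quadratic large sieve. We use no result from \cite{openai}. To handle a single arbitrary sifted set we add a mean value estimate for unbounded local transforms (Lemma \ref{l-mean}), a duplication of the spectators which reduces the finite field input to Lemma \ref{l-local}, and an additive energy argument.

In Section \ref{s-setup} we identify the sums which stop the Large Sieve at moduli $\sqrt N$. Sections \ref{s-double} and \ref{s-sym} find cancellation in these sums, provided that the missing classes do not correlate with additive or quadratic characters. Section \ref{s-sieve} turns this into a sieve bound and proves Theorem \ref{t-power}. The two kinds of characters are treated in Sections \ref{s-add} and \ref{s-quad}, and Section \ref{s-count} finishes the proofs of Theorem \ref{t-inverse} and Corollary \ref{c-gh}.

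\subsection{Notation}

Implied constants may depend on $\alpha$ and $\theta$, and $N$ is always large. We write $e(t)=e^{2\pi it}$, $\omega(n)$ for the number of distinct prime factors of $n$, and $\chi_d(n)$ for the Jacobi symbol $(\frac nd)$. A fraction appearing as the argument of a function on $\ZZ/d$ is evaluated modulo $d$, and the value is taken to be $0$ if the denominator is not a unit. The Fourier coefficients of a periodic function are normalized as averages. We fix an even Schwartz function $w\ge0$ with $w\ge1$ on $[-10,10]$ and with $\hat w$ supported in $(-1,1)$.

Put $\cL=\log N$ and $\lambda=\cL^{1/100}$. Let $R$ be the power of two in $[\lambda,2\lambda)$, and set
\[
m=\lceil\lambda^{\theta/20}\rceil,\qquad \eta=e^{-\lambda^2},\qquad Q=e^{\lambda^7},\qquad Y=e^{\lambda^9},\qquad\gamma=e^{-\lambda^{10}}.
\]
These choices ensure that $\cL^{Rm}=\eta^{-o(1)}$, $\eta^{-1}=Q^{o(1)}$, $Q^{Rm}=Y^{o(1)}$ and $Y=\gamma^{-o(1)}$.

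\section{The Large Sieve (and where it stops)}\label{s-setup}

Fix an $(\alpha,\theta)$-sifted set $X$. For each prime $\cL\le p\le\sqrt N$ choose a set $\Omega_p$ of $\lceil\alpha p^\theta\rceil$ classes missed by $X$, and put
\[
\delta_p=|\Omega_p|/p,\qquad\phi_p=(\delta_p-1_{\Omega_p})/\sqrt{\delta_p}.
\]
A \emph{test function} is a real function on $\ZZ/p$ with mean zero and mean square at most $1$. So $\phi_p$ is a test function, and it equals $\sqrt{\delta_p}$ on $X$. Given test functions $\psi_p$, we define for squarefree $d$
\[
\psi_d=\prod_{p\mid d}\psi_p,\qquad G_d(\xi)=\frac1{\sqrt d}\sum_{n\bmod d}\psi_d(n)e(n\xi/d).
\]
The function $G_d$ is supported on the units modulo $d$, and it satisfies
\begin{equation}\label{rules}
G_{dd'}(\xi)=G_d(\xi/d')G_{d'}(\xi/d),\qquad G_d(-\xi)=\overline{G_d(\xi)},\qquad\sum_{\xi\bmod d}|G_d(\xi)|^2\le d.
\end{equation}
Poisson summation gives
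\begin{equation}\label{poisson}
\sum_nw(n/N)\psi_d(n)=\frac N{\sqrt d}\sum_r\hat w(rN/d)G_d(r).
\end{equation}

One way to prove the Large Sieve is to square an average of the $\phi_d$ with $d\le\sqrt N$ and sum against $w(n/N)$, since all of the cross terms vanish. With slightly larger moduli a few frequencies $r$ survive in \eqref{poisson}, and we need cancellation in $G_d(r)$ as $d$ varies. If every $\psi_p$ is a Legendre symbol, then quadratic reciprocity shows that there is none.

We will average over products of independent random primes of the following kinds.
\begin{itemize}
\item A \emph{spectator} $q$ is uniform among the $\nu$ primes in $(Q,2Q]$.
\item A \emph{bulk prime} $p$ is drawn from $(Q^4,Q^{12}]$ with probability proportional to $1/p$. Since $\log3>1$, this probability is at most $1/p$.
\item A \emph{giant} is a product $\ell\ell'\in(A,4A]$, where $\ell$ and $\ell'$ are uniform among the primes in $(N^{1/8},2N^{1/8}]$ and $(AN^{-1/8},2AN^{-1/8}]$ respectively.
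\end{itemize}
To define $A$, use the pigeonhole principle to choose $B_0$ such that, with probability at least $1/\cL$, a list of $m$ bulk primes has distinct entries and has product in $(B_0,2B_0]$. Call this event $\mathcal E$, and put
\[
H=R^{m/4},\qquad D=\sqrt{NH},\qquad A=D/(B_0Q)=N^{1/2+o(1)}.
\]
The letters $q$ and $\ell$ always refer to primes in the ranges above. Until the end of Section \ref{s-sieve} we work with test functions such that, for all $\ell$, $q$ and $t$,
\begin{equation}\label{uniform}
|\EE_n\psi_\ell(n)e(tn/\ell)|\le\gamma,\qquad|\psi_q(t)|\le\eta\sqrt q,\qquad|\EE_n\psi_q(n)\chi_q(n-t)|\le\eta.
\end{equation}

\section{Doubling a correlation}\label{s-double}

We will show that a large average of $G_d(r)$ leads to another large average with twice as many bulk primes. The following class of averages is closed under this operation.

\begin{defn} Let $1\le j\le\log_2R$. Take two giants $x,y$, a list $\bp$ of $2^{j+1}m$ bulk primes with product $B$, and $2^{j-1}$ spectators $q_h$ with product $T$, all independent. For each $h$, fix a splitting of the variables other than $q_h$ into side $0$, which contains $x$, and side $1$, which contains $y$. Let $u_h,v_h$ be the products over the two sides. The \emph{type} of a bulk variable is the binary word which records its side for each $h$. A \emph{correlation of level $j$} is an average
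\[
\Lambda=\EE\ \mu^2(xyBT)\,a(x)b(y)c(\bp)\,G_{xyB}(r/T)\prod_hf_h(q_h;u_h,v_h),
\]
where each $f_h(q;\cdot,\cdot)$ is a function on $(\FF_q^\times)^2$, and
\begin{itemize}
\item[(a)] $|a|,|b|,|c|\le1$, and $r$ is an integer with $0<|r|\le Y^{j+1}$,
\item[(b)] $\EE_{u,v}|f_h(q;u,v)|^2\le3$ for all $h,q$,
\item[(c)] $\EE_{z\in\FF_q^\times}|\EE_{uv=z}f_h(q;u,v)|^2\le5\eta^2$ for all $h,q$,
\item[(d)] each of the two constant types occurs exactly $2m$ times, and no type occurs more than $4m$ times.
\end{itemize}
A \emph{correlation of level $0$} is given by the same formula with $2m$ bulk primes and one spectator $T=q_1$, except that $x$ is now the product of a giant and a further independent spectator. We take $u_1=x$, $v_1=yB$ and $f_1(q;u,v)=q^{i\tau}G_q(r/uv)$ for some real $\tau$. At level $0$ we only require (a), and (b) is automatic.
\end{defn}

At every level, both $BT$ and $\prod_h|f_h|^2\le\prod_h3q_h^2$ are at most $Y^{o(1)}$, and $|r|\le N^{o(1)}$. The functions $G_y$ may be far from bounded, so we start with a mean value estimate.

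\begin{lem}\label{l-mean} Let $A'\ge A$ and $K\le Y$, and let $u$ be a ratio of nonzero integers of absolute value less than $N^{1/8}$. For each value $y$ of a giant, let $\Psi_y:\ZZ/K\to[0,Y]$. Then
\[
\EE_y\frac1{A'}\sum_nw(n/A')|G_y(u/n)|^2\Psi_y(n)\ll\EE_y\EE_{n\bmod K}\Psi_y(n)+\eta.
\]
\end{lem}
\begin{proof} Write $y=\ell\ell'$ and apply Poisson summation modulo $\ell\ell'K$. Only frequencies $|s|\le4K$ occur, and $s=0$ gives the main term by \eqref{rules}. For $s\ne0$ the Fourier coefficient factors by the Chinese remainder theorem. The factor at $\ell'$ is at most $1$, the factor at $K$ is at most $Y$, and the factor at $\ell$ is $\Gamma_\ell(su/K\ell'^2)$, where
\[
\Gamma_\ell(z)=\frac1\ell\sum_{t\in\FF_\ell^\times}|G_\ell(1/t)|^2e(zt/\ell).
\]
By Parseval and \eqref{uniform}, $\sum_z|\Gamma_\ell(z)|^2=\EE_\xi|G_\ell(\xi)|^4\le\gamma^2\ell$. By Brun--Titchmarsh, $\ell'$ lies in any given class modulo $\ell$ with probability $O(1/\ell)$. Hence $\EE_{\ell'}|\Gamma_\ell(su/K\ell'^2)|\ll\gamma$, and the nonzero frequencies contribute $O(Y^2\gamma)$ in total.
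\end{proof}

The next lemma is the only place where the last two conditions in \eqref{uniform} are used.

\begin{lem}\label{l-local} For any $t\in\FF_q$, the function
\[
f(u,v)=G_q\Big(\frac t{(u-v)v}\Big)\overline{G_q\Big(\frac t{(u-v)u}\Big)},\qquad f(u,u)=0,
\]
satisfies the bounds in (b) and (c).
\end{lem}
\begin{proof} We may assume $t\ne0$. The two arguments $\xi,\xi'$ satisfy $\xi-\xi'=t/uv$ and $\xi/\xi'=u/v$, so they determine $(u,v)$ up to sign. This gives $\EE|f|^2\le2q^2/(q-1)^2\le3$. Among the pairs with $uv=z$, a given pair of units with $\xi-\xi'=t/z$ arises exactly $1+\chi_q(z\xi\xi')$ times, so
\[
\EE_{uv=z}f(u,v)=\frac1{q-1}\sum_{\xi-\xi'=t/z}\Big(G_q(\xi)\overline{G_q(\xi')}+\chi_q(z)\,(\chi_qG_q)(\xi)\,\overline{(\chi_qG_q)(\xi')}\Big).
\]
The mean square of the normalized autocorrelation of a function $g$ on $\FF_q$ is $\sum|\hat g|^4\le\max|\hat g|^2\,\EE|g|^2$. The Fourier coefficients of $G_q$ are the numbers $\psi_q(s)/\sqrt q$. By the evaluation of Gauss sums, those of $\chi_qG_q$ have absolute values $|\EE_n\psi_q(n)\chi_q(n-s)|$. All of these are at most $\eta$, so the mean square in (c) is at most $4\eta^2(q/(q-1))^3\le5\eta^2$.
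\end{proof}

\begin{prop}\label{p-double} If $\Lambda$ is a correlation of level $j<\log_2R$ and $|\Lambda|\ge\eta$, then there is a correlation $\Lambda'$ of level $j+1$ with $|\Lambda'|\ge|\Lambda|^2/\cL^6$.
\end{prop}
\begin{proof} We will eliminate $x$ and duplicate a list $\bz$ of variables, whose product we call $M$. If $j=0$, take $\bz=(y,\bp)$, $q_*=q_1$ and $A'=AQ$. If $j\ge1$, let $\bz$ consist of all the variables except $x$, and take $q_*=1$ and $A'=A$. In both cases $x$ is squarefree, lies in $(A',8A']$, and takes each value with probability $O(\cL^3/A')$. By \eqref{rules} we can write
\[
\Lambda=\EE\ a(x)G_x(r/Mq_*)\Phi(x,\bz),
\]
where, suppressing the dependence on $q_*$,
\[
\Phi(x,\bz)=\mu^2(Mq_*)1_{\gcd(x,Mq_*)=1}\,b(y)c(\bp)G_{yB}(r/xT)\prod_hf_h(q_h;u_h,v_h).
\]
This formula makes sense for every integer $x$. We claim that
\begin{equation}\label{phi}
\EE_{\bz,q_*}\frac1{A'}\sum_nw(n/A')|\Phi(n,\bz)|^2\ll3^R.
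\end{equation}
To see this, fix the bulk primes and spectators, and apply Lemma \ref{l-mean} with $K=BT$ and $\Psi_y(n)=|G_B(r/nyT)|^2\prod_h|f_h|^2$, extended by zero off the units. Averaging over $n$ removes the factor $|G_B|^2$ and averages each $|f_h|^2$ over its first argument. By Brun--Titchmarsh the law of $y$ modulo $T$ is at most a constant times the uniform law on the units, which takes care of the second arguments. Now use (b).

\emph{Cauchy--Schwarz.} Fix smooth functions $V,U$ with values in $[0,1]$ and compact supports in $(\frac12,2)$ and $(\frac12,10)$, such that $\sum_{i\in\ZZ}V(t/2^i)=1$ for $t>0$ and $U=1$ on $[1,8]$. For some power of two $M_0$, inserting $V(M/M_0)$ into $\Lambda$ leaves an average of size at least $|\Lambda|/\cL$. Note that $QA'\le M_0\le AY/4$. Group the terms by the class of $M$ modulo $x$, apply Cauchy--Schwarz together with \eqref{rules}, and use positivity to extend the sum over $x$ to all integers. This gives
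\begin{equation}\label{cs}
\frac{|\Lambda|^2}{\cL^5}\ll\EE_{\bz,\bz',q_*}\sum_{x\mid M'-M}U\Big(\frac x{A'}\Big)V\Big(\frac M{M_0}\Big)V\Big(\frac{M'}{M_0}\Big)\Phi(x,\bz)\overline{\Phi(x,\bz')},
\end{equation}
where $\bz'$ is an independent copy of $\bz$, with product $M'$.

\emph{Degenerate terms.} Consider the terms with $\gcd(M'-M,Mq_*)>1$. This condition is symmetric in $M$ and $M'$, so we may bound the product of the two $\Phi$s by $|\Phi(x,\bz)|^2$. Fix $x,\bz,q_*$ with $\Phi(x,\bz)\ne0$. Then $M'\equiv M\pmod{px}$ for one of the $O(Rm)$ primes $p\mid Mq_*$, and all of these primes exceed $Q$. This leaves $O(RmM_0/QA')$ values of $M'$. Each has probability at most $\cL^{O(Rm)}/M_0$, allowing for all orderings of its prime factors. By \eqref{phi} the degenerate terms contribute at most $\cL^{O(Rm)}/Q$, which is negligible in \eqref{cs}.

\emph{Reciprocity.} In the remaining terms write $M'-M=sx$. Then $0<|s|\le4M_0/A'\le Y$, and in any nonzero term both $s$ and $x$ are automatically coprime to $MM'q_*$. We sum over $s$ in place of $x$, using
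\[
x\equiv M'/s\pmod M,\qquad x\equiv-M/s\pmod{M'}.
\]
Let $T^+$ be the product of all the spectators now present. By \eqref{rules}, the two factors $G_{yB}$ and $\overline{G_{y'B'}}$ combine to give $G_{yy'BB'}(rs/T^+)$. We take $(y',y)$ as the new pair of giants and $rs$ as the new frequency.

If $j=0$, then $x\equiv(M'-M)/s\pmod{q_*}$, and the two factors at $q_*$ combine to give the function of Lemma \ref{l-local} with $t=rs$ and $(u,v)=(M',M)$. Its vanishing at $u=v$ records the condition $q_*\nmid M'-M$. So (b), (c) and (d) hold.

If $j\ge1$, then the two copies of $q_h$ carry the functions
\[
(u,v)\mapsto f_h(q;u/s,v),\qquad(u,v)\mapsto\overline{f_h(q;-v/s,u)},
\]
which we take to be zero if $q\mid s$. These inherit (b) and (c). For the first copy, all of $\bz'$ replaces $x$ on side $0$. For the second copy, all of $\bz$ replaces $x$, and then the sides are exchanged. So a bulk variable of type $\sigma$ has two copies, of types $(\sigma,\mathbf 1)$ and $(\mathbf 0,\bar\sigma)$, where $\bar\sigma$ is the complementary word. The only type which has both of these forms is $(\mathbf 0,\mathbf 1)$. It comes from $\sigma=\mathbf 0$, and so it occurs $4m$ times. The two constant types come from $\sigma=\mathbf 1$, and occur $2m$ times each. This proves (d).

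\emph{Separating the variables.} For each $s$, what remains is the condition $s\mid M'-M$ and the smooth weight in \eqref{cs}. Since $M,M'$ are coprime, the condition can be written as $\varphi(|s|)^{-1}\sum_{\chi\bmod|s|}\chi(M)\overline{\chi(M')}$. For the weight, put $\delta=sA'/M_0$, $M=M_0e^t$ and $M'=M_0e^{t+\delta t'}$. It becomes
\[
V(e^t)\,V(e^{t+\delta t'})\,U\big(e^t(e^{\delta t'}-1)/\delta\big),
\]
which has bounded support and bounded derivatives in $(t,t')$, uniformly for $0<|\delta|\le4$. By Fourier inversion it is an integral of $M^{i\tau}M'^{i\tau'}$ against a measure of total variation $O(1)$. The characters and the imaginary powers are completely multiplicative, so they can be absorbed into $a,b,c$ and the $f_h$. We have now written the nondegenerate part of \eqref{cs} as a combination of correlations of level $j+1$, with total weight $\ll\sum_{s\le Y}1/\varphi(s)\ll\log Y=o(\cL)$.
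\end{proof}

\section{Permuting the bulk primes}\label{s-sym}

The factor $G_{xyB}$ does not notice the order of the bulk primes, but the spectators do. At the top level there are enough orderings to outweigh everything that we lost by repeated squaring.

\begin{prop}\label{p-sym} Every correlation of level $\log_2R$ satisfies $|\Lambda|\ll\cL^2(2e/R)^{Rm}$.
\end{prop}
\begin{proof} Put $W=c(\bp)\prod_hf_h$. Let $W^\pi$ be the result of permuting the $2Rm$ bulk variables by $\pi$, and let $\widetilde W=\EE_\pi W^\pi$. Everything else in $\Lambda$ is symmetric, so we may replace $W$ by $\widetilde W$. By Cauchy--Schwarz,
\[
|\Lambda|^2\le\EE\Big[|G_x(r/yBT)|^2|G_B(r/xyT)|^2\Big]\cdot\EE\Big[|G_y(r/xBT)|^2|\widetilde W|^2\Big],
\]
where both averages retain the factor $\mu^2(xyBT)$. A giant takes the value $n$ with probability $\ll\cL^2w(n/A)/A$. Use this for $y$ in the first factor and for $x$ in the second, and apply Lemma \ref{l-mean} with $K=B$ and $K=T$ respectively. After using Brun--Titchmarsh for $y$ modulo $T$, we get
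\[
|\Lambda|^2\ll\cL^4(\Sigma+\eta),\qquad\Sigma=\EE_{\pi,\pi'}\,\EE_{\bp,(q_h)}\,\mu^2(T)\,\EE_{x,y\in(\ZZ/T)^\times}W^\pi\overline{W^{\pi'}}.
\]

Fix $\pi,\pi'$. Passing from one to the other replaces $(u_h,v_h)$ by $(z_hu_h,v_h/z_h)$, where $z_h$ is a monomial in the bulk variables with exponents in $\{0,\pm1\}$. By the Chinese remainder theorem, the average over $x,y$ is a function of $\bp$ bounded by $1$, multiplied by
\[
\prod_hk_h(q_h;z_h),\qquad k_h(q;z)=\EE_{u,v}f_h(q;u,v)\overline{f_h(q;zu,v/z)}.
\]
Conditions (b) and (c) say that $|k_h|\le3$ and $0\le\EE_{z\in\FF_q^\times}k_h(q;z)\le5\eta^2$.

All of the monomials $z_h$ are trivial only if $\pi$ and $\pi'$ give each variable the same type. Let $n_\sigma\le4m$ be the number of variables of type $\sigma$. The probability of this event is
\[
\frac{\prod_\sigma n_\sigma!}{(2Rm)!}\le3^{-R}\frac{(4m)^{2Rm}}{(2Rm/e)^{2Rm}}=3^{-R}(2e/R)^{2Rm}.
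\]
Here we used $n!\le((4m)!)^{n/4m}\le(2m)^n$ for $n\le4m$. So these pairs contribute at most $(2e/R)^{2Rm}$ to $\Sigma$.

For any other pair, some $z_h$ has the form $z_0p^{\pm1}$, where $z_0$ does not involve the bulk variable $p$. Average over $q_h$ first. The requirement that $q_h$ differ from the other spectators can be dropped at a cost of $3R/\nu$, so the contribution of the pair is at most
\[
3^R\big(\EE_\bp|\EE_qk_h(q;z_0p^{\pm1})|+3R/\nu\big).
\]
Extending $k_h$ by zero, we have
\[
\EE_p|\EE_qk_h(q;z_0p^{\pm1})|^2\le\EE_{q,q'}\sum_{Q^4<n\le Q^{12}}\frac{k_h(q;z_0n^{\pm1})\overline{k_h(q';z_0n^{\pm1})}}n\ll\frac\cL\nu+\cL\eta^4+\frac1{Q^2},
\]
because for $q\ne q'$ the numerator has period $qq'$ and mean at most $25\eta^4$. Thus $\Sigma\ll(2e/R)^{2Rm}+3^R\eta$, and the first term dominates.
\end{proof}

\begin{cor}\label{c-cancel} Every correlation of level $0$ satisfies $|\Lambda|\le R^{-m/2}$.
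\end{cor}
\begin{proof} If not, then Proposition \ref{p-double} produces at each level $j\le\log_2R$ a correlation of size at least $\cL^6(R^{-m/2}\cL^{-6})^{2^j}\ge R^{-2Rm/3}\ge\eta$. At the top level this contradicts Proposition \ref{p-sym}.
\end{proof}

\section{A sieve bound}\label{s-sieve}

We can now run the proof of the Large Sieve with moduli of size $D=\sqrt{NH}$.

\begin{prop}\label{p-sieve} Suppose that the test functions $\psi_\ell,\psi_q$ satisfy \eqref{uniform}. Then at most $N^{1-\theta/2}e^{-m}$ elements $n\in X$ satisfy both
\[
\EE_\ell\psi_\ell(n)\ge\tfrac12\EE_\ell\phi_\ell(n)\qquad\text{and}\qquad\EE_q\psi_q(n)\ge\tfrac12\EE_q\phi_q(n).
\]
\end{prop}
\begin{proof} Take $\psi_p=\phi_p$ for the bulk primes and the primes $\ell'$. Let $d_1$ be the product of a giant, a spectator and $m$ bulk primes, so that $D<d_1\le16D$ on the event $\mathcal E$. Put $F(n)=\EE\,1_{\mathcal E}\psi_{d_1}(n)$. By independence, $F(n)\ge e^{-O(m)}D^{(\theta-1)/2}$ for each $n$ as in the statement. If the proposition fails, then
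\begin{equation}\label{signal}
\sum_nw(n/N)F(n)^2\ge e^{-O(m)}H^{\theta/2}\frac ND\ge m^{2m}\frac ND.
\end{equation}

Expand the square as an average over $d_1,d_2$. The terms with $d_1=d_2$ contribute $O(m!\,\cL^3N/D)$, which is negligible. If $d_1\ne d_2$ have a common factor, then $\psi_{d_1}\psi_{d_2}$ has mean zero and period at most $256NH/Q<N$, so these terms vanish. To the remaining terms we apply \eqref{poisson} with $d=d_1d_2$. Only frequencies $0<|r|\le256H$ occur. For each of them, $Dd^{-1/2}\hat w(rN/d)$ has bounded derivatives as a function of $\log(d/D^2)$, which lies in a bounded interval. It is therefore an integral of $d^{i\tau}$ against a measure of total variation $O(1)$. The resulting averages of $\mu^2(d)d^{i\tau}G_d(r)$, with the two indicators of $\mathcal E$ playing the role of $c(\bp)$, are correlations of level $0$. By Corollary \ref{c-cancel} they contribute $O(HR^{-m/2}N/D)$ in total, which contradicts \eqref{signal}.
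\end{proof}

\begin{proof}[Proof of Theorem \ref{t-power}] We have $\EE_n|\phi_p(n)|\le2\sqrt{\delta_p}\ll p^{(\theta-1)/2}$ and $|\phi_p|\ll p^{(1-\theta)/2}$. Since $0<\theta<1$, the choice $\psi_p=\phi_p$ satisfies \eqref{uniform}, and Proposition \ref{p-sieve} applies to every element of $X$.
\end{proof}

\section{Additive characters}\label{s-add}

From now on $\theta=1$, so that $\phi_p\ge\sqrt\alpha$ on $X$ and $|\phi_p|\le\alpha^{-1/2}$ everywhere. The functions $\phi_p$ need not satisfy \eqref{uniform}, and we have to split off the parts which violate it.

Write $\phi_\ell=\psi_\ell+\phi_\ell^\sharp$, where $\phi^\sharp_\ell$ consists of the terms in the Fourier expansion of $\phi_\ell$ whose coefficients exceed $\gamma$ in absolute value. Then $\psi_\ell$ is a test function satisfying \eqref{uniform}, and the absolute values of the coefficients of $\phi_\ell^\sharp$ sum to at most $1/\gamma$. Let $E(X_1)$ denote the number of solutions to $n_1+n_2=n_3+n_4$ in a set $X_1$.

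\begin{lem}\label{l-energy} If $X_1\subseteq X$ and $|X_1|\ge N^{1/4}$, then $E(X_1)\le e^{-\lambda^{12}}|X_1|^3$.
\end{lem}
\begin{proof} Suppose not. The Balog--Szemer\'edi--Gowers theorem \cite{tv} gives $X_2\subseteq X_1$ with $|X_2|\ge|X_1|/K$ and $|X_2+X_2|\le K|X_2|$, where $\log K\asymp\lambda^{12}$. Sanders \cite[Theorem 1.1]{sanders} showed that for such a set, $2X_2-2X_2$ contains a proper generalized arithmetic progression of dimension $O(\log^6K)$ and size at least $\exp(-O(\log^7K))|X_2|$. Here the dimension is $O(\lambda^{72})$ and the size is at least $N^{1/5}$, so $2X_2-2X_2$ contains an ordinary progression $P$ of length $\lceil e^{\lambda^{27}}\rceil$.

The Pl\"unnecke--Ruzsa inequality \cite{tv} gives $|X_2-P|\le K^5|X_2|$, so some translate of $P$ contains at least $K^{-5}|P|$ elements of $X$. But the common difference of $P$ has $O(\cL)$ prime factors, and the Large Sieve with the other primes in $[\cL,\sqrt{|P|}]$ shows that any translate of $P$ contains $O(\sqrt{|P|}\log|P|)$ elements of $X$. This is a contradiction.
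\end{proof}

As in \cite[Section 3]{gh}, large Fourier coefficients modulo primes lift to large energy in $\ZZ$.

\begin{prop}\label{p-add} At most $\gamma\sqrt N$ elements $n\in X$ satisfy $\EE_\ell\phi_\ell^\sharp(n)\ge\sqrt\alpha/2$.
\end{prop}
\begin{proof} Let $X_1$ be the set of these elements, and put $S(\xi)=\sum_{n\in X_1}e(n\xi)$. We may assume $|X_1|\ge N^{1/4}$. Expand $\sum_{n\in X_1}(\EE_\ell\phi^\sharp_\ell(n))^4\gg|X_1|$ as an average over $d=\ell_1\ell_2\ell_3\ell_4$. Repeated primes contribute $O(\gamma^{-4}\cL N^{-1/8}|X_1|)$, so
\[
\EE\,\mu^2(d)\max_{\gcd(a,d)=1}|S(a/d)|\gg\gamma^4|X_1|.
\]
Each $d$ is at most $16\sqrt N$ and has probability $O(\cL^4/\sqrt N)$. By H\"older's inequality and the analytic large sieve inequality applied to $S^2$,
\[
\gamma^{16}|X_1|^4\ll\frac{\cL^4}{\sqrt N}\sum_{d\le16\sqrt N}\ \sum_{a\in(\ZZ/d)^\times}|S(a/d)|^4\ll\cL^4\sqrt N\,E(X_1).
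\]
Now apply Lemma \ref{l-energy}.
\end{proof}

\section{Quadratic characters}\label{s-quad}

In this section we study the large values on $X$ of a function of the form
\begin{equation}\label{F}
F(n)=\EE_q\,\beta_q\chi_q(n-t_q),\qquad-1\le\beta_q\le1.
\end{equation}
Put $\Delta=e^{\lambda^{97}}$ and $\sigma=e^{-\lambda^{13/2}}$. Let $k\sim\lambda^{93}$ be the least even integer with $Q^k\ge N\Delta$, and let $d$ be a product of $k$ independent spectators. Then $\Delta\le d/N\le\Delta^2$, and each value of $d$ has probability at most $k!\,\nu^{-k}\le\Delta/(2Q)^k$.

\begin{defn} A \emph{center} is a reduced fraction $a/b$ with $1\le b\le\Delta$ and $|a|\le N\Delta$. It is \emph{popular} for $F$ if at least $\sigma\nu$ spectators $q$ satisfy both $\beta_q\ne0$ and $bt_q\equiv a\pmod q$.
\end{defn}

The following lemma lets us ignore repeated primes when we take a $k$th power.

\begin{lem}\label{l-distinct} If $-1\le y_q\le1$ and $y=\EE_qy_q$, then $\EE\,\mu^2(d)\prod_{q\mid d}y_q\ge\frac23y^k-N^{-1/2}$.
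\end{lem}
\begin{proof} Put $\tau=2k/\sqrt\nu$ and $y_+=\max(|y|,\tau)\le1$. Expand $\mu^2(q_1\cdots q_k)=\det(1_{q_i=q_j})$ as a sum over permutations. There are at most $k^{2i}$ permutations with $k-i$ cycles. Each has at least $k-2i$ fixed points, and so contributes at most $\nu^{-i}y_+^{k-2i}$ in absolute value. The identity contributes $y^k$, and the others contribute at most $y_+^k\sum_{i\ge1}4^{-i}\le(y^k+\tau^k)/3$. Finally, $\tau^k\le\cL^{2k}Q^{-k/2}\le N^{-1/2}$.
\end{proof}

\begin{prop}\label{p-center} If $F$ has no popular center, then at most $\eta^3\sqrt N$ elements $n\in X$ satisfy $F(n)\ge\eta^3$.
\end{prop}
\begin{proof} Suppose that there are more. Let $L$ be the product of the first $\rho=\lceil\lambda^{96}\rceil$ primes above $\cL$. Then $\log L\ll\lambda^{96}\log\cL$, so $2^k\le L=\Delta^{o(1)}$. Put $\epsilon=\sqrt\alpha/10$. The amplifier $\prod_{p\mid L}(1+\epsilon\phi_p)$ is nonnegative, has mean $1$, and is at least $e^{9\epsilon^2\rho}$ on $X$. Choose an integer $t$ with $t\equiv t_q\pmod q$ for all $q$, and for squarefree $d$ set
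\[
S(d)=\frac1{\sqrt N}\sum_nw(n/N)\chi_d(n-t)\prod_{p\mid L}(1+\epsilon\phi_p(n)).
\]
Call $d$ \emph{active} if it is squarefree and $\beta_q\ne0$ for all $q\mid d$. Since $\eta^k=e^{-o(\rho)}$, Lemma \ref{l-distinct} gives
\begin{equation}\label{amplified}
\EE\,1_{d\text{ active}}|S(d)|\ge e^{8\epsilon^2\rho}.
\end{equation}

\emph{Poisson summation.} Put $U=d/N$, and let $\vartheta=t\bar L/d\bmod1$, where $L\bar L\equiv1\pmod d$. For $h\mid L$, form $G_h$ from the functions $\phi_p$. Expanding the amplifier, applying \eqref{poisson}, evaluating the Gauss sums modulo $d$, and pairing $r$ with $-r$, we get $|S(d)|\le2|\sum_{r\ge1}\chi_d(r)g(r)|$, where
\[
g(r)=\sum_{h\mid L}\frac{\epsilon^{\omega(h)}\chi_d(h)}{\sqrt{Uh}}\,\hat w\Big(\frac r{Uh}\Big)G_h(r/d)\,e(r\vartheta L/h).
\]
This function is supported on $|r|\le UL$, and $\sum_r|g(r)|\le\Delta^2$. It depends on $d$ only through the parameters $U$, $\vartheta$ and $d\bmod4L$. Write $r=nv^2$ with $n$ squarefree, and put $V=\sqrt U/L^2$. Then $|S(d)|\le2S_1+2S_2$, where
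\[
S_1=\sum_{v\le V}\Big|\sum_{n\ge1}\mu^2(n)\chi_d(n)g(nv^2)\Big|,\qquad S_2=\sum_{n\le L^5}\Big|\sum_{\substack{v>V\\ \gcd(v,d)=1}}g(nv^2)\Big|.
\]

\emph{A mean square estimate.} For all values of the parameters and all positive integers $f\le U/L$, we claim that
\begin{equation}\label{g}
\sum_n|g(fn)|^2\ll\frac1f\prod_{p\mid L}\Big(1+\epsilon^2+\frac{2\epsilon}{\sqrt{\alpha p}}\Big)\le\frac{e^{(\epsilon^2+o(1))\rho}}f.
\end{equation}
Expand the square as a sum over $h,h'$, which we may take to be coprime to $f$. The function $n\mapsto G_h(fn/d)\overline{G_{h'}(fn/d)}$ has period $L$. Its Fourier coefficients are at most $\prod(\alpha p)^{-1/2}$, the product being over the primes which divide exactly one of $h,h'$. It is multiplied by an additive character and by a smooth weight of length $I=U\min(h,h')/f\ge L$. The sum of this weight against $e(n\xi)$ is $O(I(1+I\|\xi\|)^{-2})$, and these bounds add up to $O(I)$ over $L$ equally spaced frequencies. Since $I\le U\sqrt{hh'}/f$, summing over $h,h'$ gives \eqref{g}.

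\emph{The sum $S_1$ is small.} Hold the parameters in $g$ and $V$ fixed, and let the $d$ in $\chi_d(n)$ be uniform among the odd integers up to $(2Q)^k$. Put $j=\lceil\lambda^2\rceil$, and expand the $2j$th moment of the inner sum in $S_1$. If $n_1\cdots n_{2j}$ is not a square, then $d\mapsto\chi_d(n_1\cdots n_{2j})$ is a nonprincipal character of modulus at most $4\Delta^{6j}$. These terms contribute $O(\Delta^{10j}/N)$, which is less than $\Delta^{-4j}$. For the other terms we use Bonami's inequality \cite{bonami}, which says that for $a_n\ge0$ supported on squarefree numbers,
\[
\sum_{n_1\cdots n_{2j}\text{ square}}a_{n_1}\cdots a_{n_{2j}}\le\Big(\sum_n(2j-1)^{\omega(n)}a_n^2\Big)^j.
\]
By considering the product of the $\lfloor\omega(n)/2\rfloor$ smallest prime factors of $n$, we see that
\[
(2j)^{\omega(n)}\le2j\sum_{f\mid n,\ f\le\sqrt n}\mu^2(f)(2j)^{2\omega(f)}.
\]
Here $fv^2\le V\sqrt{UL}\le U/L$, so \eqref{g} applies. Also $\sum_{f\le N}\mu^2(f)(2j)^{2\omega(f)}/f\le\cL^{5j^2}=e^{o(\rho)}$. So the inner sum has $L^{2j}$ norm at most $e^{(\epsilon^2/2+o(1))\rho}/v$, and $S_1$ has $L^{2j}$ norm at most $e^{\epsilon^2\rho}$. By Markov's inequality, $S_1>e^{2\epsilon^2\rho}$ for a proportion at most $e^{-2j\epsilon^2\rho}\le\Delta^{-30}$ of these $d$.

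In reality the parameters depend on $d$. Round $U$ and $\vartheta$ up to multiples of $\Delta^{-10}$. This can only increase $V$, and it changes $g$ by at most $1$ in the $\ell^1$ norm. There are at most $\Delta^{23}$ choices for the rounded parameters. Taking a union bound and returning to the original law of $d$, we find that $S_1\le e^{2\epsilon^2\rho}+1$ outside an event of probability $\Delta^{-6}$. Since $S_1\le\Delta^2$ always, \eqref{amplified} forces $\EE\,1_{d\text{ active}}S_2\ge2$. Trivially $S_2\le L^7$. So with probability at least $L^{-7}$, the number $d$ is active and $S_2\ge1$.

\emph{The sum $S_2$ gives a rational approximation.} Fix such a $d$, and remove the condition $\gcd(v,d)=1$ by M\"obius inversion. For some $n\le L^5$, $h\mid L$ and $f\mid d$ we get
\[
\Big|\sum_{v>V,\ f\mid v}\hat w\Big(\frac{nv^2}{Uh}\Big)G_h(nv^2/d)\,e(nv^2\vartheta L/h)\Big|\ge\sqrt U\,L^{-7}.
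\]
The trivial bound shows that $f\ll L^8$. Split the sum into progressions $v=f(v_0+hu)$, on each of which $G_h$ is constant, and remove $\hat w$ by partial summation. We obtain an interval $I$ of length $O(\sqrt U)$ and a real number $\xi'$ with
\[
\Big|\sum_{u\in I}e(\xi u^2+\xi'u)\Big|\gg\sqrt U\,L^{-9},\qquad\xi=nf^2h\,t/d.
\]
Weyl's inequality, in the form found in \cite[Section 4]{gt}, says that if such a sum is at least $\delta|I|$, then $\|b\xi\|\ll\delta^{-O(1)}|I|^{-2}$ for some positive integer $b\ll\delta^{-O(1)}$. So for some constant $C$ there are integers $a_d,b_d$ with
\[
b_dt\equiv a_d\pmod d,\qquad1\le b_d\le L^C,\qquad|a_d|\le NL^C.
\]

\emph{The approximations agree.} Put $i=\lceil\lambda^{90}/2\rceil$. Fix the first $k-i$ prime factors of $d$ in such a way that the conditional probability of the event above is still at least $L^{-7}$. Their product is at least $N\Delta^{1/3}$, and it divides $a_db_{d'}-a_{d'}b_d$ for any two completions $d,d'$ in the event. This integer has absolute value at most $2NL^{2C}$, so it is zero. Thus all of the fractions $a_d/b_d$ reduce to the same center $a/b$.

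Let $\sigma'$ be the proportion of spectators with $\beta_q\ne0$ and $bt_q\equiv a\pmod q$. Every prime which divides $d$ but not $b_d$ is of this kind, and $b_d$ is divisible by only $O(\lambda^{89}\log\cL)\le i/2$ spectators. Therefore $L^{-7}\le2^i\sigma'^{\,i/2}$, which gives $\sigma'\ge\exp(-O(\lambda^6\log\cL))>\sigma$. So $a/b$ is popular, a contradiction.
\end{proof}

\begin{prop}\label{p-cover} For any $F$ as in \eqref{F}, all but at most $\eta^3\sqrt N$ of the elements $n\in X$ with $F(n)\ge2\eta^3$ are covered by $N^{o(1)}$ quadratic sets $\cS(a,b,c)$ in which $a/b$ is a center.
\end{prop}
\begin{proof} As long as there is a popular center, split off the terms of $F$ which belong to it. This writes $F$ as the sum of a function $F_0$ with no popular center and at most $1/\sigma$ functions of the form $\EE_q\beta_q'\chi_q(bn-a)$, with $|\beta'_q|\le1$. Proposition \ref{p-center} handles the $n$ with $F_0(n)\ge\eta^3$. At each remaining $n$, one of the other functions is at least $\sigma\eta^3$. In particular $bn-a\ne0$, and we can write $bn-a=cv^2$ with $c$ squarefree and $|c|\le2N\Delta$. Only $O(\cL)$ spectators divide $v$, so $\EE_q\beta'_q\chi_q(c)\ge\sigma^2$. By Lemma \ref{l-distinct},
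\[
\sum_dz_d\chi_d(c)\ge\tfrac12\sigma^{2k}=N^{-o(1)},
\]
where $z_d=k!\,\nu^{-k}\prod_{q\mid d}\beta_q'$ and $d$ runs over products of $k$ distinct spectators. Here $d\le N^{1+o(1)}$ and $\sum|z_d|^2\le N^{-1+o(1)}$.

Heath-Brown's quadratic large sieve \cite{hb} states that
\[
\sum_{c\le M}\Big|\sum_{d\le M}z_d\chi_d(c)\Big|^2\le M^{1+o(1)}\sum_{d\le M}|z_d|^2
\]
for any coefficients $z_d$, where $c,d$ run over positive odd squarefree numbers. Factors of $-1$ and $2$ in $c$ can be absorbed into $z_d$. So each center gives rise to only $N^{o(1)}$ values of $c$.
\end{proof}

\section{Counting the quadratics}\label{s-count}

The elements of $\cS(a,b,c)\cap[1,N]$ correspond to integers $v\ge0$ which lie in an interval of length at most $\sqrt{bN/|c|}$ and in at most $2^{\omega(b)+1}$ classes modulo $b$. Hence
\begin{equation}\label{size}
|\cS(a,b,c)\cap[1,N]|\le2^{\omega(b)+1}\Big(\sqrt{N/b|c|}+1\Big).
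\end{equation}
Call $\cS(a,b,c)$ \emph{rich} if $a/b$ is a center and $|X\cap\cS(a,b,c)|\ge N^{0.499}$. By \eqref{size}, a rich set has $b|c|\le N^{0.002+o(1)}$.

\begin{prop}\label{p-rich} There are at most $\log_2(1/\alpha)$ rich quadratic sets.
\end{prop}
\begin{proof} For a rich set, the values of $v$ which come from $X$ have density at least $N^{-0.001-o(1)}$ in an interval of length $N^{1/2+o(1)}$. By the Large Sieve they miss at most $p/\cL$ classes modulo each prime $p\le N^{1/4}$, with at most $N^{0.002}$ exceptions. If $p>N^{1/12}$ is not exceptional, then $X$ occupies all but $o(p)$ of the classes $n$ with $\chi_p(c(bn-a))=1$.

First suppose that two rich sets have the same center, and have $c\ne c'$. The character $(\frac{cc'}{\cdot})$ is nonprincipal modulo $4|cc'|\le N^{0.005}$, so it equals $-1$ on some class. By the lower bound linear sieve \cite{fi}, this class contains $\gg N^{0.245}/\cL$ integers up to $N^{1/4}$ whose prime factors all exceed $N^{1/12}$. Each of these has a prime factor $p$ with $\chi_p(cc')=-1$, and each such $p$ divides at most $N^{1/6}$ of them. So there are at least $N^{0.07}$ such primes, and one of them is exceptional for neither set. Modulo that prime $X$ misses only $o(p)$ classes, which is impossible.

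So different rich sets have different centers. Suppose that there are $r=\lfloor\log_2(1/\alpha)\rfloor+1$ of them. Choose a prime $p\in(N^{1/4}/2,N^{1/4}]$ which is exceptional for none of them, and modulo which their centers are distinct. By the Weil bound, the number of classes $n$ at which none of the $r$ symbols $\chi_p(c(bn-a))$ equals $1$ is $2^{-r}p+O(\sqrt p)$. Then $X$ misses at most $(2^{-r}+o(1))p<\alpha p$ classes, which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-inverse}] For each spectator $q$ put $\beta_{q,t}=\EE_n\phi_q(n)\chi_q(n-t)$, and define
\[
\phi_q^\sharp(n)=\sum_{t:\,|\beta_{q,t}|>\eta/2}\beta_{q,t}\chi_q(n-t),\qquad\psi_q=\phi_q-\phi_q^\sharp.
\]
The translates of $\chi_q$ have Gram matrix $I-J/q$, where $J$ is the matrix of all ones. Since this is at most the identity, we have $\sum_t\beta_{q,t}^2\le1$, and $\psi_q$ is a test function. The sum defining $\phi^\sharp_q$ has at most $4\eta^{-2}$ terms, and the absolute values of its coefficients sum to at most $2/\eta$. Therefore $|\psi_q|\ll1/\eta$ and $|\EE_n\psi_q(n)\chi_q(n-t)|\le\eta/2+2/(\eta q)$. So these functions, together with the $\psi_\ell$ from Section \ref{s-add}, satisfy \eqref{uniform}.

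By Propositions \ref{p-sieve} and \ref{p-add}, all but $(e^{-m}+\gamma)\sqrt N$ elements $n\in X$ satisfy $\EE_q\phi_q^\sharp(n)\ge\sqrt\alpha/2$. The function $\EE_q\phi_q^\sharp$ is a sum of at most $4\eta^{-2}$ functions of the form \eqref{F}, and at each such $n$ one of them is at least $2\eta^3$. By Proposition \ref{p-cover}, after discarding at most $4\eta\sqrt N$ more elements we can cover the rest by $N^{o(1)}$ quadratic sets attached to centers. Those which are not rich account for at most $N^{0.499+o(1)}$ elements. So the rich sets contain all but $2e^{-m}\sqrt N$ elements of $X$, and Proposition \ref{p-rich} bounds their number. The bound on $|X|$ follows from \eqref{size}, since $2^{\omega(b)+1}/\sqrt b\le8/\sqrt6<4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c-gh}] Green and Harper \cite[Theorem 1.6]{gh} proved that if both (i) and (ii) fail, then
\[
|\cA\cap[1,N]\cap f(\QQ)|\le N^{1/4+o(1)}
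\]
for every fixed rational quadratic $f$. So suppose that (ii) fails. Then for some $k$ and all large $N$, the set $X=\cA\cap[1,N]$ is $(\frac13,1)$-sifted and has at least $\sqrt N/(\log N)^k$ elements. Since $\log_23<2$, the proof of Theorem \ref{t-inverse} shows that there is exactly one rich set $\cS_N$, and that it contains at least half of $X$. But then $\cS_N$ is still rich when $N$ is replaced by $N+1$, so $\cS_{N+1}=\cS_N$. Thus a single set $\cS(a,b,c)$ is rich for all large $N$. The quadratic $f(v)=(cv^2+a)/b$ violates the bound above, and so (i) holds.
\end{proof}

\end{document}
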